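\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,tcolorbox,hyperref}
\tcbset{rounded corners,colback=white}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\HS}{\mathtt{K}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\Mp}{\mathtt{M}_{\mathsf{prop}}}
\newcommand{\Rp}{\mathtt{R}_{\mathsf{prop}}}
\newcommand{\Lrn}{\mathsf{Lrn}}
\newcommand{\SOA}{\mathsf{SOA}}
\newcommand{\Alg}{\mathsf{FracHedge}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Bounds for Randomized Proper Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
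\maketitle

\begin{abstract}
We prove that every class of Littlestone dimension $d$ has optimal randomized proper mistake bound at most $d\ln(eT/d)$ over $T\ge d$ rounds. This improves the $O(d\log T)$ bound of Chase and Mehalel (2026). In the worst case, the new bound has the right order for all $T\ge d$, and its leading constant $1$ is optimal. For fixed $d$ we also find the second-order term: the worst-case value is $d\ln T-d\ln\ln T+O_d(1)$. We then show that the mistake bound of a Littlestone class stays bounded as $T$ grows if and only if its hollow star number is finite. Finally, if the best hypothesis may err $k$ times, the worst-case proper regret is $\Theta\big(\sqrt{kd\ln(eT/k)}+d\ln(eT/d)\big)$.
\end{abstract}

\section{Introduction}

In Littlestone's model of online learning \cite{Lit88}, a learner faces a sequence of $T$ labeled examples, all consistent with an unknown member of a known class $\cH\subset\{0,1\}^{\cX}$. Before each example it commits to a classifier, and it pays for every example that this classifier mislabels. If arbitrary classifiers are allowed, the optimal deterministic learner makes $\min\{T,\LD(\cH)\}$ mistakes, where $\LD(\cH)$ is the Littlestone dimension.

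A \emph{randomized proper} learner commits instead to a distribution over $\cH$, and pays its probability of error. Let $\Mp(\cH,T)$ be the minimax total loss of such a learner, and let
\[
\Mp(d,T):=\sup\{\Mp(\cH,T):\LD(\cH)\le d\}.
\]
Hanneke, Livni and Moran \cite{HLM21} gave a proper learner with sublinear loss, and Daskalakis and Golowich \cite{DG22} proved $\Mp(d,T)=O(d\log^6T)$. The best bounds we know of are due to Chase and Mehalel \cite{CM26}: $\Mp(d,T)=O(d\log T)$, and $\Mp(d,T)=\Omega(d\log T)$ when $T\ge d^2$.

Their theorem leaves several questions open. It does not identify the leading constant. It does not give the order for short horizons, and for $T\le d\log d$ it is no better than the trivial bound $T$. It does not say which classes incur the logarithm, and it applies only to noiseless sequences. We address all four points.

\subsection{Results}

Throughout, $\Lambda:=\ln(eT/d)$, and $\log^*$ is the iterated logarithm. Implied constants are universal unless a subscript says otherwise.

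\begin{tcolorbox}
\begin{theorem}\label{thm:main}
For all $1\le d\le T$,
\[
d\ln\frac Td-d\ln\Lambda-4d\;\le\;\Mp(d,T)\;\le\;d\ln\frac Td+d .
\]
In particular, $\Mp(d,T)=(1+o(1))\,d\ln(T/d)$ as $T/d\to\infty$, uniformly in $d$. Moreover:
\begin{enumerate}
\item $\Mp(d,T)=\Theta(d\ln(eT/d))$ for all $T\ge d$.
\item $\Mp(d,T)=d\ln T-d\ln\ln T\pm O(d\log 2d)$ for all $T\ge\max\{d,2\}$.
\item $\Mp(d,T)=d\ln(T/d)\pm O(d)$ whenever $d\ge\Lambda\log^*(T/d)$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

Thus each side of the first display is attained up to lower-order terms. The $\ln\ln$ correction is present when $d$ is fixed, and it is absent once $d$ is slightly larger than $\log T$. For intermediate $d$ we do not determine the second-order term. There our bounds differ by at most $d\ln\min\{d,\Lambda\}+O(d)$.

The second theorem concerns individual classes. A \emph{hollow star} is a finite set of labeled examples that is not realizable by $\cH$, although all its proper subsets are. The \emph{hollow star number} $\HS(\cH)$ of \cite{BHMZ20} is the supremum of the sizes of hollow stars.

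\begin{tcolorbox}
\begin{theorem}\label{thm:class}
Let $\cH$ be a class with $1\le d=\LD(\cH)<\infty$, and let $K=\HS(\cH)$.
\begin{enumerate}
\item If $K<\infty$, then $\ln K-2\le\sup_T\Mp(\cH,T)\le d\ln(eK)$.
\item If $K=\infty$, then $1\le\limsup_{T\to\infty}\Mp(\cH,T)/\ln T\le d-1$.
\end{enumerate}
For every $d\ge1$ and $K\ge2$, the upper bound in Item 1 is optimal up to an additive $3d$. Every real number in $[1,d-1]$ occurs in Item 2 for some class of dimension at most $d$.
\end{theorem}
\end{tcolorbox}

The constant is $d-1$ here and $d$ in Theorem~\ref{thm:main} because the worst class in Theorem~\ref{thm:main} may depend on $T$.

The third theorem allows noise. Let $\Rp(d,T,k)$ be the minimax proper regret on sequences on which some hypothesis errs at most $k$ times, for the worst class of dimension at most $d$.

\begin{tcolorbox}
\begin{theorem}\label{thm:noise}
For all $1\le d\le T$ and $0\le k\le T$,
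\[
\Rp(d,T,k)=\Theta\Big(\sqrt{kd\ln(eT/k)}+d\ln(eT/d)\Big),
\]
where the first term is $0$ for $k=0$.
\end{theorem}
\end{tcolorbox}

At $k=0$ this is the realizable bound, and at $k=T$ it is the rate $\Theta(\sqrt{dT})$ of Alon et al.\ \cite{ABD21}. Improper learners achieve $\Theta(\sqrt{kd}+d)$ \cite{FHMM23}, so Theorem~\ref{thm:noise} gives the worst-case cost of properness at every noise level. Table~\ref{tab} compares the realizable bounds.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Bound & Comments & References\\
\midrule
$O(d\log^6T)$ & & \cite{DG22}\\
$O(d\log T)$ & right order for $T\ge d^2$ & \cite{CM26}\\
$d\ln(eT/d)$ & right order for $T\ge d$, optimal constant & this work\\
$d\ln(T/\ln T)+O(d)$ & optimal up to $O_d(1)$ & this work\\
$d\ln(eK)$ & no dependence on $T$, optimal up to $3d$ & this work\\
\bottomrule
\end{tabular}
\caption{Upper bounds on $\Mp(\cH,T)$ for $d=\LD(\cH)$ and $K=\HS(\cH)$. Optimality refers to worst-case classes.}
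\label{tab}
\end{table}

\subsection{Comparison with the PAC and deterministic settings}

Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ20} showed that an infinite hollow star number forces a logarithmic factor on proper PAC learners. They removed this factor under a stronger assumption, namely a finite projection number. Theorem~\ref{thm:class} is an online counterpart in which the hollow star number governs both directions. In agnostic PAC learning, Hanneke, Larsen and Zhivotovskiy \cite{HLZ24} showed that proper learners can lose a factor $\sqrt{\ln(1/\tau)}$, where $\tau$ is the error of the best hypothesis. Theorem~\ref{thm:noise} exhibits the same factor, with $\tau=k/T$.

For \emph{deterministic} proper online learners, the relevant parameter is the dual Helly number, and the mistake bound is at least linear in it \cite{CF20,HLM21}. This parameter also accounts for infinite unrealizable sets. For singletons over $\mathbb N$ it is infinite, while the hollow star number is $2$.

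\section{Proof sketches}

\subsection{Upper bound}

We build on the dichotomy of \cite{CM26}. For a subclass $V$, either some mixture of hypotheses imitates the Standard Optimal Algorithm (SOA) for $V$ up to error $\eps$ at every point, or the minimax theorem gives a distribution $Q$ over instances on which every hypothesis differs from the SOA with probability about $\eps$. In the second case, \cite{CM26} take an $\eps$-net for $Q$ and cover $V$ by $\mathrm{poly}(d/\eps)$ subclasses of lower dimension. They then run $\mathsf{Hedge}$ \cite{FS97} on $T^{3d}$ experts.

We use $Q$ itself as a \emph{fractional} cover. Like \cite{HLM21}, we maintain weighted subclasses, and we divide the weight of $V$ according to $Q$. The target then keeps an $\eps$ fraction of its weight, whatever $d$ is. We also penalize each SOA mistake by the same factor $\eps$. Every drop in dimension now costs $\ln(1/\eps)$, so the total loss is $\eps T+d\ln(1/\eps)$.

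The second-order term comes from one more observation. If the target is split down to a single hypothesis at the outset, it pays no imitation error. Otherwise one split is saved, and this saving covers an imitation error $\eps T$ of order $\ln T$. We can therefore take $\eps\approx(\ln T)/T$ at no additional cost.

\subsection{Lower bound}

As in \cite{CM26}, the target is a sparse set and the adversary reveals zeros. We choose the zeros at random, as in the coupon-collector lower bounds for proper PAC learning \cite{BHMZ20}. With $d$ ones among $n$ points, this forces loss $d\ln(n/d)$ in about $n\ln(n/d)$ rounds.

The $\ln\ln$ term is the price of repeated coupons. The adversary needs these repetitions in order to punish hypotheses that have already been refuted. For large $d$ we avoid most of them by adding instances that announce the set of surviving points. Each announcement costs one unit of dimension, and $O(\log^*(T/d))$ announcements suffice.

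\section{Basic preliminaries}

\subsection{Concept classes and the SOA}

The Littlestone dimension is determined by the following rules: $\LD(\emptyset)=-1$, every nonempty class has dimension at least $0$, and $\LD(V)\ge j+1$ if and only if some $x$ satisfies $\LD(V_{x\to0}),\LD(V_{x\to1})\ge j$. Here $j\ge 0$ and $V_{x\to y}:=\{h\in V:h(x)=y\}$. Let $\SOA_V(x)$ be the label $y$ maximizing $\LD(V_{x\to y})$, with ties broken to $0$, and put
\[
V^x:=\{h\in V:h(x)\ne\SOA_V(x)\}.
\]
By the definition, every nonempty $V$ of finite dimension satisfies
\begin{equation}\label{eq:drop}
\LD(V^x)\le\LD(V)-1\qquad\text{for all }x\in\cX.
\end{equation}
Also, $\LD(V)=0$ exactly when $V=\{h\}$ for some $h$, and then $\SOA_V=h$. If $\LD(\cH)\ge1$, then some pair $\{(x,0),(x,1)\}$ is a hollow star, so $\HS(\cH)\ge2$.

\subsection{Proper online learning}

Let $\cZ:=\cX\times\{0,1\}$, and let $\Delta(\cdot)$ denote the finitely supported distributions on a set. Put $\ell(h,(x,y)):=1[h(x)\ne y]$, and extend $\ell$ to distributions in either argument by taking expectations. A proper learner $\Lrn$ maps each history $z_{<t}$ to some $P_t\in\Delta(\cH)$. For $S=(z_1,\dots,z_T)$ define
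\[
\M(\Lrn,S):=\sum_t\ell(P_t,z_t),\qquad \opt(S):=\min_{h\in\cH}\sum_t\ell(h,z_t),
\]
\[
\Rp(\cH,T,k):=\inf_{\Lrn}\ \sup_{S\in\cZ^T:\ \opt(S)\le k}\big(\M(\Lrn,S)-\opt(S)\big).
\]
Then $\Mp(\cH,T):=\Rp(\cH,T,0)$, and $\Rp(d,T,k)$ is the supremum of $\Rp(\cH,T,k)$ over nonempty classes with $\LD(\cH)\le d$.

\section{The upper bound}

\begin{theorem}\label{thm:upper}
Let $1\le\LD(\cH)\le d$. Then:
\begin{enumerate}
\item[(a)] $\Mp(\cH,T)\le d\ln(eT/d)$ for $T\ge d$.
\item[(b)] $\Mp(\cH,T)\le d\ln(e\HS(\cH))$ for all $T$.
\item[(c)] $\Mp(\cH,T)\le d\ln(T/\ln T)+O(d)$ for $T\ge2$.
\item[(d)] $\Mp(\cH,T)\le(d-1)\ln(T/\ln T)+O_{\cH,d}(1)$ for $T\ge2$.
\end{enumerate}
\end{theorem}

\subsection{Preliminaries for the proof}

The proof uses one external result.

\begin{theorem}[{\cite[Corollary 7]{HLM21}}]\label{thm:minimax}
If $B\subset\{0,1\}^{\cX}$ is nonempty and $\LD(B)<\infty$, then
\[
\inf_{P\in\Delta(B)}\sup_{x\in\cX}\Pr_{b\sim P}[b(x)=1]=\sup_{Q\in\Delta(\cX)}\inf_{b\in B}\Pr_{x\sim Q}[b(x)=1].
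\]
\end{theorem}

\subsection{Proof of the upper bound}

For nonempty $V\subset\cH$ define
\[
\gamma(V):=\inf_{P\in\Delta(\cH)}\sup_{x\in\cX}\Pr_{h\sim P}[h(x)\ne\SOA_V(x)].
\]
The mixtures range over all of $\cH$, and not only over $V$. This matters for part (b).

\begin{lemma}[Fractional cover]\label{lem:cover}
Let $\theta\in(0,1)$ and $\gamma(V)>0$. There is $Q_V\in\Delta(\cX)$ such that
\[
\Pr_{x\sim Q_V}[h\in V^x]\ge\theta\gamma(V)\qquad\text{for all }h\in V.
\]
Moreover, $\gamma(V)\ge1/\HS(\cH)$.
\end{lemma}

\begin{proof}
The class $\{h\oplus\SOA_V:h\in\cH\}$ is obtained from $\cH$ by swapping the labels at some instances, so it has the same dimension. Theorem~\ref{thm:minimax} gives $Q_V$ under which every $h\in\cH$ disagrees with $\SOA_V$ with probability at least $\theta\gamma(V)$. This proves the first claim.

It also shows that the finite set $\{(x,\SOA_V(x)):Q_V(x)>0\}$ is unrealizable. This set therefore contains a hollow star, of size $n\le\HS(\cH)$. Every $h\in\cH$ errs on some example of the star, so every $P\in\Delta(\cH)$ errs on one of them with probability at least $1/n$.
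\end{proof}

The algorithm has parameters $\eps,\beta,\theta\in(0,1)$ and $\rho\in\{0,\eps\}$. Call a nonempty $V\subset\cH$ \emph{good} if $\gamma(V)<\eps$, and \emph{bad} otherwise. For each good $V$, fix $P_V\in\Delta(\cH)$ that disagrees with $\SOA_V$ with probability at most $\eps$ at every point. A class $\{h\}$ is good, and for it we take the point mass at $h$. For each bad $V$, fix $Q_V$ as in Lemma~\ref{lem:cover}.

\begin{tcolorbox}
\begin{center}$\Alg$\end{center}
\textbf{Initialize:} Keep weights $w(V)$ on the nonempty subsets of $\cH$, starting with $w(\cH)=1$ and all other weights $0$. Weight that is moved to $\emptyset$ is discarded.

\textbf{For $t=1,\dots,T$:}
\begin{enumerate}
\item While some bad class has positive weight, take such a class $V$ of largest dimension and \emph{split} it: for every $x$, move a $Q_V(x)$ fraction of its weight to $V^x$.
\item Predict with $P_t:=\sum_Vw(V)P_V\big/\sum_Vw(V)$, and receive $(x_t,y_t)$.
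\item Simultaneously for all $V$:
\begin{enumerate}
\item If $\SOA_V(x_t)\ne y_t$, multiply the weight of $V$ by $\beta$ and move it to $V^{x_t}$.
\item If $\SOA_V(x_t)=y_t$ and $|V|>1$, multiply the weight of $V$ by $1-\rho$.
\item Otherwise, leave the weight of $V$ in place.
\end{enumerate}
\end{enumerate}
\end{tcolorbox}

By \eqref{eq:drop}, a split replaces one class by finitely many classes of smaller dimension. Hence Step 1 terminates and $w$ always has finite support.

Fix an input sequence consistent with $h^\star\in\cH$, and let $W$ be the total weight after round $T$. Call $\alpha>0$ \emph{admissible} if $\alpha\le\beta$ and $\alpha\le\theta\gamma(V)$ for every bad $V$. For admissible $\alpha$, define the potential
\[
\Phi:=\sum_{V\ni h^\star}w(V)\,\alpha^{\LD(V)}.
\]
It starts at $\alpha^{\LD(\cH)}\ge\alpha^d$ and never exceeds the total weight.

\begin{lemma}\label{lem:potential}
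A split does not decrease $\Phi$, and Step 3 multiplies $\Phi$ by at least $1-\rho$. In particular, the total weight stays positive, and if $\rho=0$ then $W\ge\alpha^d$.
\end{lemma}

\begin{proof}
Let $V\ni h^\star$. If $V$ is split, Lemma~\ref{lem:cover} sends at least an $\alpha$ fraction of its weight to classes that contain $h^\star$. These have dimension at most $\LD(V)-1$, so the contribution of this weight to $\Phi$ does not decrease. In Step 3(a) we have $h^\star\in V^{x_t}$, so the contribution is multiplied by at least $\beta/\alpha\ge1$. In Steps 3(b) and 3(c) it is multiplied by $1-\rho$ and by $1$, respectively.
\end{proof}

The next lemma is the source of the second-order term. Let $\Phi_1\ge\alpha^d$ be the potential after Step 1 of the first round.

\begin{lemma}\label{lem:free}
If $\rho=\eps$ and $\beta(1-\eps)^T\ge\alpha$, then $W\ge\Phi_1$.
\end{lemma}

\begin{proof}
For a fixed input, Steps 1 and 3 act linearly on $w$ and preserve nonnegativity. It therefore suffices to show that a unit of weight placed on a good class $V\ni h^\star$ ends with total weight at least $\alpha^{\LD(V)}$.

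If $V=\{h^\star\}$, the weight stays $1$. Otherwise $\LD(V)\ge1$, and the weight remains on $V$ until $\SOA_V$ errs. If it never errs, the final weight is $(1-\eps)^T\ge\alpha\ge\alpha^{\LD(V)}$. If it does, its first error multiplies the potential by at least $\beta/\alpha$. By Lemma~\ref{lem:potential}, the final potential is then at least
\[
\alpha^{\LD(V)}\cdot\frac\beta\alpha\cdot(1-\eps)^T\ge\alpha^{\LD(V)}.\qedhere
\]
\end{proof}

Let $a_t$ and $b_t$ be the fractions of the weight that fall under Steps 3(a) and 3(b) in round $t$.

\begin{lemma}\label{lem:loss}
The loss in round $t$ is at most $a_t+\eps b_t$, and
\[
\sum_t\big((1-\beta)a_t+\rho b_t\big)\le\ln(1/W).
\]
\end{lemma}

\begin{proof}
The distribution $P_V$ has loss at most $1$, $\eps$ and $0$ in cases (a), (b) and (c), respectively. For the second claim, Step 1 does not increase the total weight, and Step 3 multiplies it by at most $1-(1-\beta)a_t-\rho b_t$. Now use $1-u\le e^{-u}$.
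\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) The case $T=d$ is trivial. For $T>d$, take $\eps=\beta=d/T$, $\rho=0$ and $\alpha=\theta\eps$. Since $b_t\le1-a_t$, the loss in round $t$ is at most $\eps+(1-\beta)a_t$. By Lemmas~\ref{lem:potential} and~\ref{lem:loss}, the total loss is at most
\[
\eps T+d\ln\frac1\alpha=d+d\ln\frac{T}{\theta d}.
\]
Since $\Mp$ is an infimum over learners, we may let $\theta\to1$.

(b) Suppose that $K:=\HS(\cH)$ is finite. Take $\beta=1/K$ and $\rho=0$. By Lemma~\ref{lem:cover}, $\alpha=\theta/K$ is admissible for \emph{every} $\eps$. The total loss is thus at most $\eps T+\frac K{K-1}d\ln(K/\theta)$. Let $\eps\to0$ and $\theta\to1$, and use $\ln K\le K-1$.

(c) Take
\[
\eps=\rho=\frac{\ln T}{4T},\qquad\beta=T^{-1/4},\qquad\theta=\frac12,\qquad\alpha=\frac\eps2.
\]
Since $\eps\le1/2$, we have $(1-\eps)^T\ge e^{-2\eps T}=T^{-1/2}$. Since $\frac14\ln T\le T^{1/4}$, it follows that $\beta(1-\eps)^T\ge T^{-3/4}\ge\alpha$. So $\alpha$ is admissible and Lemma~\ref{lem:free} applies. By Lemma~\ref{lem:loss}, the total loss is at most
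\begin{equation}\label{eq:second}
\frac{\ln(1/\Phi_1)}{1-\beta}.
\end{equation}
Now use $\Phi_1\ge\alpha^d$ and
\[
\frac{\ln(1/\alpha)}{1-\beta}=\frac{\ln(8T/\ln T)}{1-T^{-1/4}}=\ln\frac T{\ln T}+O(1).
\]

(d) Suppose first that $\gamma(\cH)>0$, and use the parameters of (c). For all large $T$ the class $\cH$ is bad, and its split gives $\Phi_1\ge\frac12\gamma(\cH)\alpha^{d-1}$. Substituting this into \eqref{eq:second} proves the claim.

If $\gamma(\cH)=0$, play a distribution that disagrees with $\SOA_{\cH}$ with probability at most $1/T$ at every point, until $\SOA_{\cH}$ first errs, say at $x$. This costs at most $2$. The target now lies in $\cH^x$, which has dimension at most $d-1$. Apply (c) to $\cH^x$, or play its only member if its dimension is $0$.
\end{proof}

\section{The lower bound}

\begin{theorem}\label{thm:lower}
For all $1\le d\le T$:
\begin{enumerate}
\item[(a)] $\Mp(d,T)\ge\max\{d/4,\ d\ln(T/d)-d\ln\Lambda-4d\}$. The same lower bound holds for a single class of dimension at most $d+1$, simultaneously for all $T\ge d$.
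\item[(b)] $\Mp(d,T)\ge d\ln(T/d)-O\big(d+\Lambda\log^*(T/d)\big)$.
\end{enumerate}
\end{theorem}

All our adversaries draw a random sequence independently of the learner, so it suffices to bound the expected loss. A sequence that ends before round $T$ is padded with consistent examples. The following lemma describes one phase of such an adversary.

\begin{lemma}[Coupon phase]\label{lem:coupon}
Let $Q\in\Delta(\cZ)$ give probability exactly $p$ to each of $n$ distinct examples, called coupons, and suppose that $\ell(h,Q)\ge sp$ for all $h\in\cH$. Let $1\le r<n$ and $u\ge0$. Present independent draws from $Q$ until only $r$ coupons remain undrawn, or until $N:=\lceil(\ln(n/r)+u)/p\rceil$ draws have been made. Then, after any history, every proper learner has expected loss at least
\[
s\Big(\ln\frac{n+1}{r+1}-e^{-u}\Big)
\]
in this phase. For $s=r=1$ and $u=0$, this is at least $\ln n-2$.
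\end{lemma}

\begin{proof}
Let $\tau$ be the number of draws needed to leave only $r$ coupons undrawn. Every round has conditional expected loss at least $sp$, so the expected loss is at least $sp\,\E\min\{\tau,N\}$. We have
\[
p\,\E\tau=\sum_{i=r+1}^n\frac1i\ge\ln\frac{n+1}{r+1}.
\]
Markov's inequality for the number of undrawn coupons gives $\Pr[\tau>t]\le\frac nr(1-p)^t$. Hence
\[
p\,\E(\tau-N)_+=p\sum_{t\ge N}\Pr[\tau>t]\le\frac nr e^{-pN}\le e^{-u}.
\]
Subtracting the second estimate from the first completes the proof.
\end{proof}

We now define the first family of hard classes. For $q_1,\dots,q_b\ge2$, the domain of $\cT(q_1,\dots,q_b)$ consists of a marker $I$ and $b$ disjoint blocks of sizes $q_1,\dots,q_b$. Its hypotheses are the functions that equal $1$ on $I$ and on exactly one point of each block. Write $\cT_{d,q}$ for the case of $d$ blocks of size $q$. Following \cite{CM26}, we \emph{glue} classes by placing them on disjoint domains, extending every hypothesis by zeros, and taking the union.

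\begin{observation}\label{obs:dim}
Suppose that every $h\in\cH$ equals $1$ on at most $m$ instances, not counting instances on which all of $\cH$ equals $1$. Then $\LD(\cH)\le m$.
\end{observation}

Indeed, if $\LD(\cH)\ge j$, then following the label $1$ in the recursive definition produces a hypothesis that equals $1$ on $j$ distinct nonconstant instances. In particular, $\cT(q_1,\dots,q_b)$ has dimension at most $b$, and gluing such classes gives dimension at most $b+1$.

\begin{lemma}\label{lem:blocks}
Let $\cH$ be $\cT(q_1,\dots,q_b)$, or a glued class with this class as a component. If $T\ge\sum_i3q_i\ln q_i$, then $\Mp(\cH,T)\ge\sum_i(\ln q_i-2)$. If $T\ge b$, then $\Mp(\cH,T)\ge\sum_i1/(2q_i)$.
\end{lemma}

\begin{proof}
Let $Q_i$ give probability $1/2$ to $(I,1)$, and probability $1/(2q_i)$ to $(x,0)$ for each $x$ in block $i$. Then $\ell(h,Q_i)\ge1/(2q_i)$ for all $h\in\cH$. For the first claim, run one coupon phase per block, with $s=r=1$ and $u=0$. Phase $i$ lasts at most $\lceil2q_i\ln q_i\rceil\le3q_i\ln q_i$ rounds. For the second claim, draw once from each $Q_i$. In both cases every block retains an undrawn point, so the sequence is realizable.
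\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The class $\cT_{d,2}$ gives the bound $d/4$. Let $q:=\lfloor T/(3d\Lambda)\rfloor$. If $q\le1$, then $T/d<6\Lambda$ and the second term in the maximum is negative. Otherwise $3dq\ln q\le T$ and $q\ge T/(6d\Lambda)$, so $\cT_{d,q}$ forces loss at least
\[
d(\ln q-2)\ge d\big(\ln(T/d)-\ln\Lambda-4\big).
\]
To obtain a single class, glue the classes $\cT_{d,q}$ over all $q\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We may assume $T\ge60d$, since otherwise the claim is trivial. Let $a:=\lfloor\log_2(T/(30d))\rfloor\ge1$, and define
\[
a_0:=0,\qquad a_j:=\min\big\{a,\ a_{j-1}+\lceil2^{a_{j-1}/2}\rceil\big\}.
\]
Let $m$ be the first index with $a_m=a$. Then $m=O(\log^*(T/d))$, and $a_j\ge j$ for $j\le m$. If $m>d$, then $d\ln(T/d)\le m\Lambda$ and the claim is again trivial. So let $s:=d-m+1\ge1$ and $n_j:=s2^{a-a_j}$. Note that $n_m=s$.

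\emph{The class.} A \emph{chain} is a sequence $C=(U_1,\dots,U_m)$ with $[n_0]=:U_0\supset U_1\supset\dots\supset U_m$ and $|U_j|=n_j$. The instances are the points of $[n_0]$ and all prefixes $(U_1,\dots,U_j)$ of chains, for $0\le j<m$. The hypothesis $h_C$ equals $1$ exactly on the points of $U_m$ and on the prefixes of $C$. All hypotheses equal $1$ on the empty prefix. By Observation~\ref{obs:dim}, the dimension is at most $s+m-1=d$.

\emph{The adversary.} At the start of phase $j\in[m]$, the prefix $\pi=(U_1,\dots,U_{j-1})$ has been determined. Let $Q$ give probability $1/2$ to $(\pi,1)$, and probability $p=1/(2n_{j-1})$ to each coupon $(i,0)$ with $i\in U_{j-1}$. If a chain $C$ extends $\pi$, then $h_C$ errs on exactly $s$ coupons. If it does not, then $h_C$ errs on $(\pi,1)$, which has probability $1/2\ge sp$. So Lemma~\ref{lem:coupon} applies, and we run it with $r=n_j$ and $u=j$. Then we let $U_j$ consist of the $n_j$ smallest undrawn points of $U_{j-1}$. The resulting chain realizes the whole sequence.

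\emph{Length and loss.} The number of rounds is at most
\[
\sum_{j=1}^m3n_{j-1}(a_j-a_{j-1}+j)\le3n_0\sum_{j\ge1}\Big(2^{-(j-1)/2}+(j+1)2^{-(j-1)}\Big)\le30n_0\le T.
\]
The bounds of Lemma~\ref{lem:coupon} telescope, so the expected loss is at least
\[
s\Big(\ln\frac{n_0+1}{s+1}-\sum_{j\ge1}e^{-j}\Big)\ge s(a\ln2-2)\ge s\Big(\ln\frac Td-7\Big)\ge d\ln\frac Td-m\Lambda-7d.\qedhere
\]
\end{proof}

We can now derive the first two main theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first display and Item 1 follow from Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}(a), where the bound $d/4$ handles bounded $T/d$. Item 2 follows from Theorems~\ref{thm:upper}(c) and~\ref{thm:lower}(a), since $\ln\Lambda\le\ln\ln T+O(1)$. Item 3 follows from Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The upper bounds are parts (b) and (d) of Theorem~\ref{thm:upper}. For the lower bounds, take a hollow star of size $n\ge2$ and run a coupon phase with the uniform distribution on it, with $s=r=1$ and $u=0$. The examples drawn form a proper subset of the star, so they are realizable. Hence $\Mp(\cH,\lceil n\ln n\rceil)\ge\ln n-2$. Taking $n=K$ proves Item 1, and letting $n\to\infty$ proves Item 2.

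A hollow star of $\cT_{d,K}$ either has size at most $2$, or consists of the $K$ points of one block labeled $0$. Thus $\HS(\cT_{d,K})=K$. By Lemma~\ref{lem:blocks}, $\sup_T\Mp(\cT_{d,K},T)\ge d\ln(eK)-3d$.

Finally, let $c\in[1,d-1]$ and $b:=\lceil c\rceil$. Let $\cH$ be obtained by gluing, over all $n\ge2$, the $b$-block classes $\cT(n,\dots,n,\lceil n^{c-b+1}\rceil)$. Its dimension is at most $b+1\le d$. For large $T$, Lemma~\ref{lem:blocks} with $n=\lfloor T/(3b\ln T)\rfloor$ gives
\[
\Mp(\cH,T)\ge c\ln(T/\ln T)-O_d(1).
\]
For the upper bound, play the uniform mixture of $T$ hypotheses from distinct components until a label $1$ appears. This costs at most $2$ and reveals the component $n$. From then on, learn each block separately and play the product distribution. A block of size $q$ has dimension $1$ and hollow star number $q$, so it costs at most $\ln(e\min\{q,T\})$ by Theorem~\ref{thm:upper}. If $q\ge T$ it costs at most $2$, by playing uniformly until its positive point appears. The total is at most $c\ln T+O(d)$ if $n<T$, and at most $\ln T+O(d)$ if $n\ge T$. Hence $\Mp(\cH,T)/\ln T\to c$.
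\end{proof}

\section{Sequences with noise}

This section proves Theorem~\ref{thm:noise}. The upper bound is non-constructive and combines several known techniques. We pass to the dual game as in \cite{AABR09,RST15}, and symmetrize while keeping a negative quadratic term as in \cite{RS15,ZH18}. We then chain over the randomized SOA experts of \cite{ABD21}, which refine those of \cite{BPS09}; see \cite{AB26} for a recent multiclass use of this method. The chaining is written in PAC-Bayesian form, in the spirit of \cite{AB07}. The quadratic term lets us stop the chain at scale $k$, which yields $\ln(eT/k)$ in place of $\Lambda$.

\subsection{Preliminaries for the proof}

\begin{theorem}[{\cite[Main Result III]{HLM21}}]\label{thm:noregret}
If $\LD(\cH)<\infty$, then for every horizon $n$ there is a proper learner, using finitely supported distributions, with $\M(\Lrn,S)-\opt(S)\le o(n)$ uniformly over $S\in\cZ^n$.
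\end{theorem}

\subsection{Proof of the upper bound}

Fix $\cH$ with $\LD(\cH)\le d\le T$. A \emph{process} assigns a distribution $Q_t\in\Delta(\cZ)$ to each history $z_{<t}$. We sample from it as follows. In round $t$, draw $u_t,v_t$ independently from $Q_t$, and then draw a uniform sign $\sigma_t$. Set $(z_t,z_t'):=(u_t,v_t)$ if $\sigma_t=1$, and $(z_t,z_t'):=(v_t,u_t)$ otherwise. The underlying probability space is finite. Define $f(h)\in\{-1,0,1\}^T$ by $f_t(h):=\ell(h,v_t)-\ell(h,u_t)$, and for $\kappa>0$ let
\[
\Psi(\kappa):=\sup_{\text{processes}}\E\max_{h\in\cH}\Big(\langle\sigma,f(h)\rangle-\kappa\|f(h)\|_2^2\Big).
\]

\begin{lemma}\label{lem:dual}
For every $\eta\in(0,1]$ there is a proper learner such that for all $S\in\cZ^T$,
\[
\M(\Lrn,S)\le(1+\eta)\opt(S)+(1+\eta/2)\Psi(\eta/3)+2.
\]
\end{lemma}

\begin{proof}
We first claim that every bounded $G:\cZ\to\mathbb R$ satisfies
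\begin{equation}\label{eq:swap}
\inf_{P\in\Delta(\cH)}\sup_{z\in\cZ}\big(\ell(P,z)+G(z)\big)\le\sup_{Q\in\Delta(\cZ)}\Big(\inf_{h\in\cH}\ell(h,Q)+\E_QG\Big).
\end{equation}
Let $v$ be the left-hand side. Run the learner of Theorem~\ref{thm:noregret} for $n$ rounds, and answer each $P_i$ with some $z_i$ such that $\ell(P_i,z_i)+G(z_i)\ge v-1/n$. If $Q$ is the empirical distribution of the $z_i$, averaging gives $v\le\inf_h\ell(h,Q)+\E_QG+o(1)$. This proves \eqref{eq:swap}.

Define $F_T(S):=-(1+\eta)\opt(S)$ and
\[
F_{t-1}(z_{<t}):=\inf_P\sup_z\big(\ell(P,z)+F_t(z_{<t},z)\big).
\]
These functions are bounded. Choosing $P$ within $1/T$ of the infimum at every history gives a learner with $\M(\Lrn,S)-(1+\eta)\opt(S)\le F_0+1$ for all $S$. Choosing $Q$ within $1/T$ of the supremum in \eqref{eq:swap} at every history gives a process with
\[
F_0\le1+\E\Big[\sum_t\inf_h\ell(h,Q_t)-(1+\eta)\opt(S)\Big].
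\]
Let $h_S$ attain $\opt(S)$. Conditionally on $S$, each $z'_t$ has law $Q_t$. Therefore
\[
F_0\le1+\E\sum_t\big(\ell(h_S,z_t')-(1+\eta)\ell(h_S,z_t)\big).
\]
For every $h$ we have $\ell(h,z_t')-\ell(h,z_t)=\sigma_tf_t(h)$ and $\ell(h,z_t')+\ell(h,z_t)\ge f_t(h)^2$. Hence
\[
\ell(h,z_t')-(1+\eta)\ell(h,z_t)\le\Big(1+\frac\eta2\Big)\sigma_tf_t(h)-\frac\eta2f_t(h)^2\le\Big(1+\frac\eta2\Big)\Big(\sigma_tf_t(h)-\frac\eta3f_t(h)^2\Big).
\]
Summing over $t$ and maximizing over $h$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:chain}
For all $\kappa>0$ and $m\in[d,T]$, we have $\Psi(\kappa)\le O\big(\kappa m+\frac d\kappa\ln\frac{eT}m\big)$.
\end{lemma}

\begin{proof}
Fix a process, and let $\xi_1,\dots,\xi_{2T}$ be the instances of $u_1,v_1,\dots,u_T,v_T$.

\emph{Experts.} Each $A\subset[2T]$ defines an expert, which starts with $V=\cH$ and scans the instances in order. At $i\notin A$ it outputs $\SOA_V(\xi_i)$. At $i\in A$ it outputs the opposite label and replaces $V$ by $V^{\xi_i}$. Define $f^A$ like $f(h)$, using the expert's outputs in place of the labels of $h$. The vector $f^A$ is \emph{predictable}, meaning that $f^A_t$ is determined before $\sigma_t$ is drawn. Let $\mu$ be the law of a set that contains each index independently with probability $d/(2T)\le1/2$. Then $\mu(A)\ge e^{-2d}(d/(2T))^{|A|}$.

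Let $J\ge0$ be the largest integer with $d2^J\le m$. Fix an outcome of the process, a hypothesis $h$, and $0\le j\le J$. Build a random set $A$ during the scan: whenever $\SOA_V(\xi_i)\ne h(\xi_i)$, put $i$ in $A$ with probability $2^{-j}$. Let $\nu_j$ be the law of $A$. The class $V$ always contains $h$, so \eqref{eq:drop} gives $|A|\le d$. Since $\nu_j(A)\le2^{-j|A|}$, we have pointwise
\begin{equation}\label{eq:density}
\nu_j\le e^{D_j}\mu,\qquad\text{where }D_j:=2d+d\ln\frac{2T}{d2^j}.
\end{equation}
The expected number of indices with $\SOA_V(\xi_i)\ne h(\xi_i)$ equals $2^j\,\E|A|\le d2^j$. The expert agrees with $h$ at all other indices, and each coordinate of $f^A$ involves two indices. Hence
\begin{equation}\label{eq:close}
\E_{A\sim\nu_j}\|f^A-f(h)\|_2^2\le2d2^j.
\end{equation}
Under $\nu_0$ every disagreement is corrected, so $f^A=f(h)$.

\emph{Change of measure.} Let $(g^\omega)$ be a finite family of predictable vectors, let $\pi$ be a fixed distribution over the indices $\omega$, and let $\lambda>0$. Put
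\[
Y:=\ln\E_{\omega\sim\pi}\exp\big(\lambda\langle\sigma,g^\omega\rangle-\lambda^2\|g^\omega\|_2^2/2\big).
\]
The inequality $\cosh x\le e^{x^2/2}$ gives $\E e^Y\le1$, and so $\E Y\le0$. For every outcome and every distribution $\nu\le e^D\pi$, Jensen's inequality gives
\begin{equation}\label{eq:pb}
\E_{\omega\sim\nu}\langle\sigma,g^\omega\rangle\le\frac\lambda2\E_{\omega\sim\nu}\|g^\omega\|_2^2+\frac{D+Y}\lambda.
\end{equation}

\emph{Chaining.} For a fixed outcome and a fixed $h$, draw $A_j\sim\nu_j$ independently, and write $\E_A$ for the expectation over these sets. Then
\[
\langle\sigma,f(h)\rangle=\E_A\langle\sigma,f^{A_J}\rangle+\sum_{j=1}^J\E_A\langle\sigma,f^{A_{j-1}}-f^{A_j}\rangle.
\]
By \eqref{eq:close}, $\E_A\|f^{A_J}\|_2^2\le2\|f(h)\|_2^2+4m$. Applying \eqref{eq:pb} with $\pi=\mu$ and $\lambda=\kappa$ bounds the first term by
\[
\kappa\|f(h)\|_2^2+2\kappa m+(D_J+Y_0)/\kappa.
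\]
For the $j$th summand, \eqref{eq:close} gives $\E_A\|f^{A_{j-1}}-f^{A_j}\|_2^2\le6d2^j$. Apply \eqref{eq:pb} with $\pi=\mu\times\mu$, $D=2D_{j-1}$ and $\lambda_j=\sqrt{D_{j-1}/(d2^j)}$. This bounds the summand by
\[
5\sqrt{d2^jD_{j-1}}+Y_j/\lambda_j.
\]
The variables $Y_0,\dots,Y_J$ do not depend on $h$, and their expectations are nonpositive. Maximizing over $h$ and taking expectations, we get
\[
\Psi(\kappa)\le2\kappa m+\frac{D_J}\kappa+5\sum_{j=1}^J\sqrt{d2^jD_{j-1}}.
\]
Since $D_{j-1}\le(J-j+2)D_J$, the sum is $O(\sqrt{mD_J})=O(\kappa m+D_J/\kappa)$. Finally, $d2^J>m/2$ gives $D_J=O(d\ln(eT/m))$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:noise}]
Let $m:=\max\{k,d\}$, $D:=d\ln(eT/m)$ and $\eta:=\min\{1,\sqrt{D/m}\}$. By Lemmas~\ref{lem:dual} and~\ref{lem:chain}, the regret on sequences with $\opt(S)\le k$ is
\[
O(\eta m+D/\eta)=O(\sqrt{mD}+D).
\]
If $k\le d$, this is $O(d\Lambda)$. If $k>d$, it is $O\big(\sqrt{kd\ln(eT/k)}+d\Lambda\big)$.
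\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:noise}]
Realizable sequences are allowed for every $k$, so Theorem~\ref{thm:main} gives $\Rp(d,T,k)=\Omega(d\Lambda)$. This suffices for $k\le d$, because then $k\ln(eT/k)\le d\Lambda$. Assume $k>d$, and put
\[
a:=\lfloor\log_2(2T/k)\rfloor,\qquad q:=2^a,\qquad r:=\lfloor k/(2da)\rfloor.
\]
Then $a\ge1$ and $a=\Theta(\ln(eT/k))$. If $r=0$, then $\sqrt{kda}=O(da)=O(d\Lambda)$ and we are done. So assume $r\ge1$.

We use the class $\cT_{d,q}$. For each block, run $a$ stages. Each stage presents $rq$ independent uniform points of the block, all labeled $0$. This takes $darq\le T$ rounds, and the remaining rounds present $(I,1)$. Every proper learner has expected loss exactly $dar$. On every outcome, the average loss of the hypotheses is also $dar\le k$, so $\opt(S)\le k$.

The value $\opt(S)$ is the sum, over the blocks, of the smallest number of appearances of a point in the block. To bound it, arrange the $q$ points of a block in a knockout tournament with $a$ levels. A match at level $j$ is won by the point that appears less often in stage $j$, and ties are broken by a fair coin.

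Condition on the stages and matches before level $j$, and let $X,X'$ be the stage-$j$ counts of two opponents. Each has mean $r$. The difference $Z=X-X'$ is a sum of $rq$ independent symmetric $\{0,\pm1\}$-valued variables of variance $2/q$. Hence $\E Z^2=2r$ and $\E Z^4\le2r+12r^2\le14r^2$. By H\"older's inequality,
\[
\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge\frac34\sqrt r,\qquad\text{so}\qquad\E\min\{X,X'\}\le r-\frac38\sqrt r.
\]
Under this conditioning, each opponent wins with probability $1/2$. Thus the winner's expected count in the earlier stages is the average of the two opponents' earlier counts. By induction on the level, the champion appears at most $a(r-\frac38\sqrt r)$ times in expectation.

Summing over the blocks gives $\E\opt(S)\le dar-\frac38da\sqrt r$. The expected regret is therefore at least
\[
\tfrac38da\sqrt r=\Omega(\sqrt{kda})=\Omega\big(\sqrt{kd\ln(eT/k)}\big).\qedhere
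\]
\end{proof}

\begin{thebibliography}{FHMM23}

\bibitem[AABR09]{AABR09} J.~Abernethy, A.~Agarwal, P.~Bartlett and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. \emph{COLT}, 2009.

\bibitem[AB07]{AB07} J.-Y.~Audibert and O.~Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{JMLR}, 2007.

\bibitem[AB26]{AB26} S.~Ashkezari and S.~Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

\bibitem[ABD+21]{ABD21} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. \emph{STOC}, 2021.

\bibitem[BHMZ20]{BHMZ20} O.~Bousquet, S.~Hanneke, S.~Moran and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.

\bibitem[BPS09]{BPS09} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.

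\bibitem[CF20]{CF20} H.~Chase and J.~Freitag. Bounds in query learning. \emph{COLT}, 2020.

\bibitem[CM26]{CM26} Z.~Chase and I.~Mehalel. Optimal randomized proper online learning. arXiv:2609.21445, 2026.

\bibitem[DG22]{DG22} C.~Daskalakis and N.~Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. \emph{STOC}, 2022.

\bibitem[FHMM23]{FHMM23} Y.~Filmus, S.~Hanneke, I.~Mehalel and S.~Moran. Optimal prediction using expert advice and randomized Littlestone dimension. \emph{COLT}, 2023.

\bibitem[FS97]{FS97} Y.~Freund and R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{JCSS}, 1997.

\bibitem[HLM21]{HLM21} S.~Hanneke, R.~Livni and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. \emph{COLT}, 2021.

\bibitem[HLZ24]{HLZ24} S.~Hanneke, K.~G.~Larsen and N.~Zhivotovskiy. Revisiting agnostic PAC learning. \emph{FOCS}, 2024.

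\bibitem[Lit88]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 1988.

\bibitem[RS15]{RS15} A.~Rakhlin and K.~Sridharan. Online nonparametric regression with general loss functions. arXiv:1501.06598, 2015.

\bibitem[RST15]{RST15} A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning via sequential complexities. \emph{JMLR}, 2015.

\bibitem[ZH18]{ZH18} N.~Zhivotovskiy and S.~Hanneke. Localization of VC classes: beyond local Rademacher complexities. \emph{Theoretical Computer Science}, 2018.

\end{thebibliography}

\end{document}
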